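# Minimum-Variance Control of Positive Cascades with a State-Dependent Power Law Input Delay and Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately any controller can regulate a positive cascade whose saturated input has a state-dependent power law delay. The cascade is linear, the set point is constant and strictly feasible, and the degradation rate of the actuated species carries white noise of intensity $\sigma$. Let $\bar\tau\ge2$ be the delay at the set point. When $\sigma$ is small enough, depending on $\bar\tau$, the least long-run mean-square state error has order $\sigma^2(\ln\bar\tau/\bar\tau)^{1/3}$. The coefficient of $\sigma^2$ therefore tends to zero as the delay grows, whereas the classical bound for a constant delay increases. The lower bound covers every causal controller, including those that know the delay and measure the whole state. A periodic open-loop input with three levels, tuned to the model, attains the same order. If the noise-free delay rate at the set point is limited to $\varphi\ge2$, the law holds with $\bar\tau$ replaced by $\min\{\varphi,\bar\tau\}$.

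## 1. Introduction

Positive systems describe quantities that cannot be negative, such as protein concentrations [1]. Ghetmiri and Menezes [2] studied positive cascades whose saturated input arrives after a delay $\tau(x_n)=\gamma x_n^{-k}$, where $x_n$ is the actuated state. They proposed an on-off controller and stated an ultimate bound on its tracking error. At fixed gains, that bound deteriorates for long delays. Their work leaves open how small an error any controller can achieve, and whether a long delay must be harmful.

Designs for varying input delays usually restrict the delay rate. Predictor feedback for state-dependent delays requires $\dot\tau<1$ [3]. The analysis in [2], which builds on [4], assumes $|\dot\tau|<\varphi_2$, and one weight in its functional is positive only if $\varphi_2<1$. Robustness results without a rate restriction exist for small delay perturbations [5]. These works give sufficient conditions and treat the variation of the delay as an obstacle.

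Limits that hold for all controllers are known for constant delays. Noise that enters during the last delay interval cannot be corrected. This gives Åström's minimum-variance bound [6] and its biochemical counterpart, due to Lestas, Vinnicombe and Paulsson [7]. Both bounds increase with the delay. Their argument fails for a state-dependent delay, because recent noise then decides which old command the plant receives.

The closest mathematical work concerns Brownian motion in a tilted periodic potential. Reimann et al. [8] computed its effective diffusion coefficient. Hayashi and Sasa [9] showed by a formal expansion that the ratio of diffusion to mobility acts as a temperature in a weak moving trap. They also proved an inequality between the two quantities [10]. Sasaki and Amari [11] found that this effective temperature can be lower than that of the bath. The construction below uses this mechanism. In using an open-loop oscillation, it also resembles vibrational control [12].

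This paper determines the order of the optimal error for linear cascades with a constant set point and small noise. Its contributions are:

1. a lower bound of order $\sigma^2(\ln\bar\tau/\bar\tau)^{1/3}$ for all causal controllers, with no periodicity or continuity assumed of the input;
2. an open-loop input that attains this order, and so beats the constant-delay limit by a factor that is unbounded in $\bar\tau$;
3. matching bounds under a delay-rate restriction, which quantify what such a restriction costs.

Section 2 motivates the model. Section 3 develops the input and states the theorem. Section 4 compares it with earlier limits, and Section 5 concludes. Proofs are in the Appendix.

## 2. Biomolecular Problem Motivation

The coagulation model of [2], which comes from [13], is a linear cascade of three species. The tissue factor complex $x_3$ drives prothrombinase $x_2$, which drives thrombin $x_1$. The input produces $x_3$, and the measured delay is fitted by a power of the tissue factor concentration.

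If this model is known and undisturbed, a constant dose reaches any feasible constant set point asymptotically. A nonzero error floor for such set points must therefore come from uncertainty. We add one source of uncertainty that is absent from [2], namely fluctuation of the degradation rate of the actuated species. It preserves positivity.

A fluctuation that raises this species also shortens the delay, so the plant skips ahead to a later command. If later commands are smaller, the fluctuation is opposed at once. A bounded dose cannot decrease forever, however, and its increases amplify fluctuations. The problem is to find the best net effect.

## 3. Theoretical Analysis

### 3.1. Problem Formulation

Consider, for $n\ge1$,

$$
\begin{aligned}
\dot x_i&=x_{i+1}-d_ix_i,\qquad i=1,\dots,n-1,\\
\mathrm dx_n&=\big[-d_nx_n+g\big(u(t-\tau(x_n))\big)\big]\mathrm dt+\sigma x_n\,\mathrm dB,
\end{aligned}\tag{1}
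$$

where $B$ is a standard Brownian motion and

$$
\tau(x)=\gamma x^{-k},\qquad g(u)=\frac{\beta}{1+e^{-k_s(u-\eta)}}.
$$

All parameters and initial states are positive, and $u(s)=0$ for $s<0$. Write $w=g(u)$.

A *controller* is any progressively measurable process $u\ge0$, together with an adapted solution of (1), on a filtered space in which $B$ is an $(\mathcal F_t)$-Brownian motion. It may be randomized, and it may use all parameters and the whole past of the state.

For a set point $x_r>0$, let $x_1^*=x_r$, $x_{i+1}^*=d_ix_i^*$, $r=x_n^*$ and $\bar\tau=\gamma r^{-k}$.

**Assumption 1.** The set point is strictly feasible: $g(0)<d_nr<\beta$.

We call $n,d_1,\dots,d_n,k,g,x_r$ the *fixed data*. The delay $\bar\tau$ is varied through $\gamma$. Performance is measured by

$$
\underline J=\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E(x_n-r)^2\,\mathrm dt,\qquad
\overline J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|\mathbf x-\mathbf x^*\|^2\,\mathrm dt .
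$$

We have $\underline J\le\overline J\le\limsup_{t\to\infty}\mathbb E\|\mathbf x-\mathbf x^*\|^2$. Thus a lower bound on $\underline J$ limits every mean-square ultimate bound on the state error.

With noise, $\tau(x_n(t))$ is not differentiable. We therefore impose the rate restriction of [2] on the noise-free vector field at the set point. For $\varphi\in(0,\infty]$, let $\mathcal U_\varphi$ consist of the controllers with

$$
k\bar\tau\,\big|w(s)/r-d_n\big|\le\varphi\qquad\text{for all }s\ge0. \tag{2}
$$

The left side is the value of $|\dot\tau|$ that the command $w(s)$ produces at $x_n=r$ when $\sigma=0$. The class $\mathcal U_\infty$ contains all controllers. Put

$$
\Phi=\min\{\varphi,\bar\tau\},\qquad \theta=\frac{\ln\Phi}{\Phi}.
$$

### 3.2. Controller Development

Define

$$
z=x_n/r,\qquad X=\bar\tau-\tau(x_n)=\bar\tau(1-z^{-k}),\qquad Y=t+X .
$$

At time $t$ the plant receives $w(Y_t-\bar\tau)$. Regulation amounts to keeping $Y_t$ near $t$. Let $\tilde d=d_n+(k+1)\sigma^2/2$ and $D=(\sigma k\bar\tau)^2/2$. Itô's formula gives

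$$
\mathrm dY=a(X)F(Y,X)\,\mathrm dt+\sqrt{2Da(X)}\,\mathrm dB, \tag{3}
$$

where, with $z$ regarded as a function of $X$,

$$
a(X)=\Big(1-\frac X{\bar\tau}\Big)^2,\qquad
F(y,X)=z^{2k}+k\bar\tau z^{k-1}\Big(\frac{w(y-\bar\tau)}r-\tilde dz\Big). \tag{4}
$$

Near the set point, $Y$ is thus a diffusion in the drift field

$$
f(y)=F(y,0)=1+k\bar\tau\big(w(y-\bar\tau)/r-\tilde d\big), \tag{5}
$$

which the controller writes one delay in advance. A longer delay permits a stronger field.

The field we use has two parts. A row of small barriers, called teeth, makes $Y$ advance by many short steps and hence with little timing noise. A plateau of constant drift makes the travel time sensitive to $X$, which restores the set point.

For large $A$, let $\nu=(\ln A/A)^{1/3}$ and $H=\ln(30A\ln A)$. A *tooth* consists of three consecutive pieces of lengths $2H/A$, $H/A$, $2H/A$, on which $f_0$ equals $A$, $-A$, $A$. One period of $f_0$ consists of a row of teeth of total length $\ell_0\ge1$, followed by a *plateau* of length $\ell\ge\ell_0$ on which $f_0=1/\nu$. Let $\langle\cdot\rangle$ denote the mean over a period.

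**Lemma 1.** *There are absolute constants $A_0$ and $C$ such that, for $A\ge A_0$ and a suitable $\ell$, the periodic solutions of $p'+f_0p=1$ and $-q'+f_0q=1$ are positive and satisfy*

$$
\langle p\rangle=\langle q\rangle=1,\qquad \langle pq\rangle\ge\nu^2/16,\qquad \langle p^2q\rangle\le C\nu^3 .
$$

Here $1/\langle p\rangle$ is the mean speed. The quantities $\langle pq\rangle$ and $\langle p^2q\rangle$ are the mobility and the diffusion coefficient, relative to those of a constant field [8, 9].

Choose a small $\omega>0$ and a large $\Phi_0$, both depending only on the fixed data. For $\Phi\ge\Phi_0$, take $A=\frac12\min\{\varphi,\omega kd_n\bar\tau\}$ and

$$
u(s)=g^{-1}\!\left(r\tilde d+\frac r{k\bar\tau}\Big[f_0\Big(\frac{s+\bar\tau}D\Big)-1\Big]\right),\qquad s\ge0. \tag{6}
$$

For $\Phi<\Phi_0$, take the constant input $g^{-1}(d_nr)$.

### 3.3. Performance Analysis

**Theorem 1.** *Under Assumption 1, there are constants $c,C>0$, depending only on the fixed data, with the following property. For every $\bar\tau\ge2$ and $\varphi\in[2,\infty]$, there is $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$ and every positive initial state:*

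*(a) every controller in $\mathcal U_\varphi$ satisfies*

$$
\underline J\ge c\,\sigma^2\Big(\frac{\ln\Phi}{\Phi}\Big)^{1/3};
$$

*(b) the open-loop input of Section 3.2 belongs to $\mathcal U_\varphi$ and satisfies*

$$
\overline J\le C\,\sigma^2\Big(\frac{\ln\Phi}{\Phi}\Big)^{1/3}.
$$

The Appendix proves Lemma 1 and Theorem 1.

*Remark 1.* Part (a) applies in particular to controllers that do not know $\gamma$ and $k$. Part (b) uses the parameters, including $\sigma$, and switches on a time scale of order $\sigma^2$. Since $\sigma_0$ depends on $\bar\tau$, the theorem does not describe $\bar\tau\to\infty$ at fixed $\sigma$.

*Remark 2.* For the plant (1), the error vector $(e_1,\dots,e_n)$ in the Lyapunov analysis of [2] is an invertible linear function of $\mathbf x-\mathbf x^*$. Both bounds therefore apply to it. For $n\ge2$, no lower bound is claimed for the output error $e_1$ alone.

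## 4. Controller Application

### 4.1. Consequences of the Theorem

**Case 1: No rate restriction.** The optimal error has order $\sigma^2(\ln\bar\tau/\bar\tau)^{1/3}$. Feedback improves on the open-loop input by at most a factor independent of $\bar\tau$.

**Case 2: Restricted delay rate.** The counterpart of the conditions in [2, 3] is $\varphi\le1$. Since $\mathcal U_1\subset\mathcal U_2$, these controllers have $\underline J\ge c\sigma^2$, with $c$ independent of $\bar\tau\ge2$. They lose a factor of order at least $(\bar\tau/\ln\bar\tau)^{1/3}$. More generally, for small $\epsilon$, an error of $\epsilon\sigma^2$ in the small-noise limit requires both $\varphi$ and $\bar\tau$ to be at least of order $\epsilon^{-3}\ln(1/\epsilon)$. That order also suffices.

**Case 3: Coagulation.** Take the parameters of [2] and $x_r=100$. Assumption 1 holds, and the left side of (2) is below $0.07$ for every input. This model is far from the regime in which (6) gives a large gain, and no clinical benefit is claimed.

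### 4.2. Performance Comparison

Replace $\tau(x_n)$ in (1) by the constant $\bar\tau$. Then $x_n(t)$ is the sum of an $\mathcal F_{t-\bar\tau}$-measurable variable and $\sigma\int_{t-\bar\tau}^te^{-d_n(t-s)}x_n(s)\,\mathrm dB_s$. The two terms are orthogonal, so the argument of [6] gives

$$
\underline J\ge(1-O(\sigma))\,\sigma^2r^2\,\frac{1-e^{-2d_n\bar\tau}}{2d_n}
$$

for every controller. By Theorem 1(b), a power law delay of the same nominal length permits an error that is smaller by an arbitrarily large factor. Freezing the delay at its set-point value can thus give the wrong performance limit even as the noise tends to zero.

The lemmas also sharpen the results on tilted periodic potentials. Consider a periodic field with mean speed one and $|f_0|\le A$. Applying Lemma 2 of the Appendix over many periods gives

$$
\langle pq\rangle\le\langle p^2q\rangle^{2/3},\qquad \langle p^2q\rangle\ge c\,\frac{\ln A}A .
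$$

The first inequality improves the bound $\langle pq\rangle\le\langle p^2q\rangle^{1/2}$ of [10] whenever $\langle p^2q\rangle<1$. The second gains a logarithm over the bound $1/A$ that follows from the thermodynamic uncertainty relation [14]. With Lemma 1, they show that the least ratio of effective to bath temperature, $\langle p^2q\rangle/\langle pq\rangle$, has order $(\ln A/A)^{1/3}$ for large $A$. The effect found in [11] can therefore be made arbitrarily strong.

## 5. Conclusions

For a linear positive cascade with a strictly feasible constant set point and small degradation noise, the optimal mean-square state error has order $\sigma^2(\ln\Phi/\Phi)^{1/3}$. Here $\Phi\ge2$ is the smaller of the nominal delay and the permitted delay rate. A long power law delay can improve regulation, but a large improvement requires delay rates far above one. The best constant, the limit for the output alone, and attainment with unknown delay parameters are not settled here.

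## Appendix

The letters $c,C$ denote positive constants that depend only on the fixed data and may change between occurrences. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\sigma\to0$. They may depend on $\bar\tau$ and $\varphi$, but not on the controller or the initial state.

We use Itô's formula for $C^1$ functions with Lipschitz derivative, and the Burkholder–Davis–Gundy inequality [15]. We also use Zvonkin's theorem [16]: a scalar stochastic differential equation has a unique strong solution if its drift is bounded and Borel and its diffusion coefficient is bounded, Lipschitz and bounded away from zero.

### A. Two deterministic lemmas

Let $f$ be bounded and measurable on $I=[y_0,y_1]$, and let $L=y_1-y_0$. Define

$$
(K\chi)(y)=\frac1D\int_{y_0}^y\exp\Big(-\frac1D\int_s^yf\Big)\chi(s)\,\mathrm ds .
$$

This is the solution of $Dv'+fv=\chi$ with $v(y_0)=0$. In Parts A and B, $p$ and $q$ denote the nonnegative solutions of

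$$
Dp'+fp=1,\quad p(y_0)=0,\qquad\quad -Dq'+fq=1,\quad q(y_1)=0 .
$$

Then $p=K1$, and Fubini's theorem gives $\int_IK\chi=\int_I\chi q$. Put

$$
m=\int_Ip=\int_Iq,\qquad \mu=\int_Ipq,\qquad V=\int_Ip^2q .
$$

**Lemma 2.** *(i) $V=\int_Ipq^2$ and $\mu\le V^{2/3}L^{1/3}$.*

*(ii) If $|f|\le A$ with $A\ge2$, then $m\le (L+D)/4+175\,VA/\ln A$.*

*Proof.* (i) We have $D(pq)'=q-p$, and $pq$ vanishes at both ends of $I$. Multiplying by $pq$ and integrating gives $\int pq^2=\int p^2q$. Now apply Hölder's inequality to $pq=(p^2q)^{1/3}(pq^2)^{1/3}\cdot1$.

(ii) Rescaling $y$ by $D$ divides $L$, $m$ and $V$ by $D$, so assume $D=1$. Split $I$ into cells of length $l=\ln A/(8A)$, the last possibly shorter. Let $m_j$ be the integral of $p$ over cell $j$. Cells with $m_j<l/4$ contribute at most $(L+1)/4$ to $m$.

Every other cell contains a point where $p\ge1/4$. Since $|p'|\le A(p+1/A)$, throughout such a cell

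$$
p\ge\Big(\frac14+\frac1A\Big)A^{-1/8}-\frac1A\ge\frac14A^{-1/8}-l\ge l .
$$

Thus the integral of $1/p$ over the cell is at most one. The function $W=pq\ge0$ satisfies $W'=W/p-p$. Hence $W(y)\ge e^{-1}\int_y^bp$, where $b$ is the right end of the cell. It follows that

$$
\int_{\text{cell}}p^2q\ge\frac{m_j^2}{2e}\ge\frac{l\,m_j}{8e}.
$$

These cells contribute at most $8eV/l\le175\,VA/\ln A$ to $m$. ∎

**Lemma 3.** *Let $\Gamma=(2V/D)^{1/4}$ and $\alpha\le1/2$. Suppose that*

$$
D\tilde p'+(f+\xi)\tilde p=1+\zeta,\qquad \tilde p(y_0)=0,
$$

*where $\Gamma|\xi|\le\alpha$ and $|\zeta|\le\alpha$ on $I$. Then $|\tilde p-p|\le4\alpha p$. The corresponding statement holds for $q$.*

*Proof.* Let $v=K(p^2)/p$. Then $v(y_0+)=0$ and $v+Dpv'=p^2$. Hence $Dvv'\le pv=K(p^2)$, and integration gives $Dv^2/2\le V$. By the Cauchy–Schwarz inequality,

$$
Kp\le\big(K1\cdot K(p^2)\big)^{1/2}=p\,v^{1/2}\le\Gamma p .
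$$

The number $N=\sup|\tilde p-p|/p$ is finite, since both functions are of order $y-y_0$ near $y_0$. The identity $\tilde p-p=K\zeta-K(\xi\tilde p)$ gives $N\le\alpha+\alpha(1+N)$, so $N\le4\alpha$. Reflecting $I$ interchanges $p$ and $q$, and it preserves $V$ by Lemma 2(i). ∎

### B. Proof of Theorem 1(a)

We show that, for every $t_0\ge2\bar\tau$, almost surely

$$
\mathbb E\Big[\int_{t_0}^{t_0+\bar\tau}(z-1)^2\,\mathrm dt\;\Big|\;\mathcal F_{t_0}\Big]\ge c\,\bar\tau\sigma^2\theta^{1/3}. \tag{7}
$$

Taking expectations and summing over consecutive intervals then proves (a).

Condition on $\mathcal F_{t_0}$ and move the time origin to $t_0$. The commands already issued are now fixed, so $F(y,\cdot)$ is deterministic for $|y|\le\bar\tau$. By (2), (5) and saturation, $|f|\le C\Phi$ there. We may assume that the left side of (7) is at most $\bar\tau\sigma^2$, since otherwise (7) holds.

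**Step 1: Localization.** Let $\delta=\sigma^{3/5}$ and

$$
\mathcal G=\{|X_t|<\delta\text{ for all }0\le t\le\bar\tau/2\}.
$$

If $|X|\ge\delta$, then $|z-1|\ge\delta':=\delta/(2k\bar\tau)$. In the band $\delta'/2\le|z-1|\le\delta'$, the drift of $z$ is bounded by $C$ and its diffusion coefficient by $2\sigma$. By Doob's inequality, crossing this band takes time at least $c\delta'$ with conditional probability $1-o(1)$. Therefore $c\delta'^3\,\mathbb P(\mathcal G^c)\le\bar\tau\sigma^2$, which gives

$$
\mathbb P(\mathcal G^c)=O(\sigma^{1/5}).
$$

In particular, $|Y_0|<\delta$.

Modify (3) in two ways. Project the argument $X$ of $a$ and $F$ onto $[-\delta,\delta]$, and replace $w(y-\bar\tau)$ by $r\tilde d$ for $|y|>\bar\tau$. The equation is unchanged until $|X|$ reaches $\delta$ or $t$ reaches $\bar\tau/2$. From that time, continue $Y$ as the solution of the modified equation. On $\mathcal G$ this changes nothing before time $\bar\tau/2$.

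By (4), the modified $F$ is $C$-Lipschitz in $X$, and the modified $a$ is $(C/\bar\tau)$-Lipschitz. For all $t\ge0$ we now have

$$
\mathrm dY=a_t\big(f(Y)+\xi_t\big)\mathrm dt+\sqrt{2Da_t}\,\mathrm dB,\qquad |\xi_t|\le\bar\xi:=C\delta,\qquad a_t=1+o(1).
$$

Since $f=1$ to the left of $-\bar\tau$, the process reaches every level above $Y_0$ almost surely. Fix $y_1\in[\bar\tau/4,\bar\tau/3]$, and let $T_1$ be its first hitting time.

**Step 2: Occupation times.** Let $I=[y_0,y_1]$ have $V\le1$. Then $\Gamma\bar\xi=O(\sigma^{1/10})$, so Lemma 3 applies with $\alpha=o(1)$. We claim that, for bounded $\chi\ge0$ supported on $I$ and every stopping time $S\le T_1$,

$$
\mathbb E\Big[\int_S^{T_1}\chi(Y)\,\mathrm dt\;\Big|\;\mathcal F_S\Big]\le(1+o(1))\int_I\chi q. \tag{8}
$$

We also claim that on $\{Y_S\le y_0\}$ the reverse inequality holds with the factor $1-o(1)$.

Let $G_\pm$ be the $C^1$ functions that vanish on $(-\infty,y_0]$ and solve

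$$
DG_\pm''+(f\pm\bar\xi)G_\pm'=\chi\quad\text{on }I. \tag{9}
$$

They are nondecreasing. By Fubini's theorem and Lemma 3 for $q$, we have $G_\pm(y_1)=(1+o(1))\int\chi q$. The drift of $G_\pm(Y)$ is $a_t[\chi+(\xi_t\mp\bar\xi)G'_\pm]$. It is at least $a_t\chi$ for $G_-$ and at most $a_t\chi$ for $G_+$. Optional stopping proves both claims.

**Step 3: Choice of the interval.** Lemma 2(ii) gives $m\le(L+D)/4+C_0V/\theta$, with $C_0$ depending only on the fixed data. Let $\varepsilon\in(0,1)$ be a small constant, to be fixed in Step 4. Until then, $c$ and $C$ do not depend on it. Put

$$
V_*=\varepsilon\theta^{1/3},\qquad L_*=8C_0V_*/\theta .
$$

Since $\theta^{-2/3}\le2\bar\tau$, we have $L_*\le16C_0\varepsilon\bar\tau\le\bar\tau/8$ for small $\varepsilon$. For small $\sigma$, the conditions $L\le L_*$ and $V\le V_*$ imply $m\le L_*/2$.

Suppose that $[y_1-L_*,y_1]$ had $V\le V_*$. By (8), the expected time spent there before $T_1$ would be at most $(1+o(1))L_*/2$. On $\mathcal G$, however, this time is at least $L_*-2\delta$. This is a contradiction.

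By continuity in $y_0$, there is therefore an interval $I=[y_0,y_1]$ with $L\le L_*$ and $V=V_*$. It satisfies $y_0\ge\bar\tau/8>Y_0$. By Lemma 2(i),

$$
\mu+m/\bar\tau\le C\varepsilon. \tag{10}
$$

Set $R=(DV_*)^{1/2}$. Crossing $I$ generates timing noise of size $R$. The next step uses (10) to show that the state dependence is too weak to remove it.

**Step 4: The hitting time is spread out.** On $I$, solve

$$
a(y-P)\big[DP''+F(y,y-P)P'\big]=1,\qquad P'(y_0)=0 .
$$

For every value of $P(y_0)$, Lemma 3 gives $P'=(1+o(1))p$. Hence $P(y_1)-P(y_0)$ is bounded, and it depends continuously on $P(y_0)$. We can thus choose $P(y_0)$ so that $P(y_1)=y_1$. Extend $P$ as a constant to the left of $y_0$, and put $Z_t=P(Y_t)-t$. Then $Z_{T_1}=y_1-T_1$.

Let $X^0=Y-P(Y)$, so that $X-X^0=Z$. For $Y\in I$, the drift of $Z$ is

$$
\frac{a(X)}{a(X^0)}-1+a(X)\big[F(Y,X)-F(Y,X^0)\big]P'(Y).
$$

Consequently, up to time $T_1$,

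$$
\mathrm dZ=\lambda_tZ\,\mathrm dt-\mathbf 1_{\{Y<y_0\}}\mathrm dt+\sqrt{2Da_t}\,P'(Y)\,\mathrm dB,\qquad
|\lambda_t|\le C\big(\bar\tau^{-1}+p(Y)\big)\mathbf 1_I(Y).
$$

For a stopping time $S\le T_1$, let $\Lambda_t$ be the projection of $\int_S^t\lambda$ onto $[-1,1]$, and let

$$
M_t^S=\int_S^te^{-\Lambda}\sqrt{2Da}\,P'(Y)\,\mathrm dB .
$$

By (8), (10) and Markov's inequality, $\int_S^{T_1}|\lambda|\le1$ outside an event of $\mathcal F_S$-conditional probability at most $C\varepsilon$. Outside that event,

$$
e^{-\Lambda_t}Z_t=Z_S+M_t^S-\int_S^te^{-\Lambda}\mathbf 1_{\{Y<y_0\}}\,\mathrm ds,\qquad S\le t\le T_1. \tag{11}
$$

Let $Q$ be the quadratic variation of $M^S$. By (8) with $\chi=p^2$, the conditional expectation of $Q_{T_1}-Q_{S'}$ is at most $CR^2$ at every stopping time $S'\in[S,T_1]$. Since $Q_{T_1}^2=2\int(Q_{T_1}-Q_t)\,\mathrm dQ_t$, it follows that $\mathbb E[Q_{T_1}^2\mid\mathcal F_S]\le CR^4$. Conditionally on $\mathcal F_S$, the variable $M=M^S_{T_1}$ therefore satisfies

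$$
\mathbb EM=0,\qquad \mathbb EM^2\le CR^2,\qquad \mathbb EM^4\le CR^4 .
$$

On $\{Y_S\le y_0\}$, Step 2 also gives $\mathbb EM^2\ge cR^2$. By Hölder's inequality, the negative part of $M$ then satisfies

$$
\mathbb EM^-=\tfrac12\mathbb E|M|\ge\tfrac12(\mathbb EM^2)^{3/2}(\mathbb EM^4)^{-1/2}\ge cR .
$$

The Paley–Zygmund inequality yields $c_1>0$, independent of $\varepsilon$, with $\mathbb P(M\le-2c_1R\mid\mathcal F_S)\ge2c_1$ on this event. Put $h=c_1R/(4e)$. If $C\varepsilon\le c_1$, then (11) gives

$$
\mathbb P(Z_{T_1}\le-4h\mid\mathcal F_S)\ge c_1\quad\text{on }\{Y_S\le y_0,\ Z_S\le c_1R\}. \tag{12}
$$

If $Z_0\le c_1R$, apply (12) with $S=0$. Otherwise, define

$$
S_1=T_1\wedge\inf\{t:Z_t\le c_1R\},\qquad S_2=T_1\wedge\inf\{t\ge S_1:Y_t\le y_0\}.
$$

Then $Z_{S_1}\ge c_1R$, with equality if $S_1<T_1$. Cantelli's inequality gives $c_2\in(0,1)$, independent of $\varepsilon$, such that $M_{S_2}^{S_1}\ge-c_1R/2$ with probability at least $2c_2$. Fix $\varepsilon$ so that also $C\varepsilon\le c_2$. The last term of (11) vanishes between $S_1$ and $S_2$, so

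$$
\mathbb P(Z_{S_2}\ge2h)\ge c_2 .
$$

On this event there are two possibilities. If $S_2=T_1$, then $Z_{T_1}\ge2h$. If $S_2<T_1$, then $Y_{S_2}\le y_0$ and $Z_{S_2}=P(y_0)-S_2\le Z_{S_1}=c_1R$, so (12) applies at $S_2$. In all cases,

$$
\mathbb P(|T_1-y_1|\ge2h)\ge c_1c_2,\qquad h^2=c\,(\sigma k\bar\tau)^2\theta^{1/3}. \tag{13}
$$

**Step 5: From hitting times to errors.** If $T_1\ge y_1+2h$, then $X_{y_1+2h}\le-2h$. If $T_1\le y_1-2h$, then $X_{y_1-2h}\ge h$ unless $Y$ has returned to $y_1-h$ by time $y_1-2h$. We show that this exception is unlikely.

On $\mathcal G$, the exception requires two events. The first passage from $y_1-h$ to $y_1$ must take time at most $\delta$, and so must the following passage back to $y_1-h$. Apply optional stopping to $G_+$ from (9), with $\chi=1$ on $[y_1-h,y_1]$, and to its analogue for $-Y$. Both processes are nonnegative, start at zero, and have drift at most $2$. The two events therefore have probabilities at most $2\delta/m_+$ and $2\delta/m_-$, where

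$$
m_\pm=\frac1D\iint_{y_1-h<s<y<y_1}\exp\Big(-\frac1D\int_s^y(\pm f+\bar\xi)\Big)\mathrm ds\,\mathrm dy .
$$

Since $e^b+e^{-b}\ge2$ and $D/\bar\xi=o(h)$,

$$
m_++m_-\ge\frac2{\bar\xi}\Big(h-\frac D{\bar\xi}\Big)\ge\frac h{\bar\xi}.
$$

One of the two events thus has probability at most $4\delta\bar\xi/h=O(\sigma^{1/5})$. With (13) and Step 1, this gives

$$
\mathbb P\big(\mathcal G,\ |X_{y_1-2h}|\ge h\big)+\mathbb P\big(\mathcal G,\ |X_{y_1+2h}|\ge h\big)\ge c_1c_2/2 .
$$

The number $h$ does not depend on $y_1$. Integrating over $y_1\in[\bar\tau/4,\bar\tau/3]$ yields

$$
\int_0^{\bar\tau/2}\mathbb E[X_t^2\mathbf 1_{\mathcal G}]\,\mathrm dt\ge c\bar\tau h^2 .
$$

On $\mathcal G$, the modified and original processes agree over this period, and $|z-1|\ge|X|/(2k\bar\tau)$. The value of $h^2$ in (13) now gives (7). ∎

### C. Proof of Lemma 1

Take $A$ so large that $H\le2\ln A$ and $2/A\le\nu\le1/4$. Since $\langle f_0\rangle>0$, the periodic solutions are unique and positive, and their means are continuous in $\ell$. The field is symmetric about the middle of the plateau. Hence $q$ is the mirror image of $p$, and $\langle p\rangle=\langle q\rangle$.

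Suppose that a solution enters a tooth with $0\le p\le\nu$. With $s$ measured from the start of each piece, direct integration gives

$$
\begin{aligned}
&\text{first piece:}&& p\le 1/A+\nu e^{-As},\\
&\text{second piece:}&& (e^{As}-1)/A\le p\le 3e^{As}/A,\\
&\text{third piece:}&& p\le 1/A+3e^{H-As}/A .
\end{aligned}
$$

The solution leaves the tooth with $p\le2/A\le\nu$. On the plateau it satisfies $\nu(1-e^{-s/\nu})\le p\le\nu$. The period map therefore preserves $[0,\nu]$, so the periodic solution obeys all these bounds.

By symmetry, $q\le3e^{H-As}/A$ on the second piece and $q\le1/A+\nu e^{As-2H}$ on the third. Since $e^H/A^2=30\nu^3$ and $1/A\le\nu^3$, we obtain $pq\le C\nu^3$ on these pieces. The same holds on the first piece by symmetry.

The integral of $p$ over a tooth is at least $(e^H-1-H)/A^2\ge10H/A$, which is twice the length of the tooth. Thus $\langle p\rangle\ge1$ when $\ell=\ell_0$, while $\langle p\rangle\to\nu<1$ as $\ell\to\infty$. Choose $\ell\ge\ell_0$ with $\langle p\rangle=1$.

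Now $p^2q\le C\nu^3p$ on the teeth and $p^2q\le\nu^3$ on the plateau, so $\langle p^2q\rangle\le C\nu^3$. The middle half of the plateau fills at least a quarter of the period, and $p,q\ge\nu/2$ there. Hence $\langle pq\rangle\ge\nu^2/16$. ∎

### D. Proof of Theorem 1(b)

**Step 1: Admissibility.** Choose $\omega<1/4$ so that $d_nr(1\pm\omega)\in(g(0),\beta)$. From (4),

$$
\partial_XF=2z^{3k}/\bar\tau+(k-1)z^{2k-1}w/r-k\tilde dz^{2k}.
$$

The last two terms sum to $-d_n$ at $z=1$, $w=d_nr$, $\sigma=0$. We may therefore choose $\omega$ small and $\Phi_0$ large so that, for $\Phi\ge\Phi_0$ and small $\sigma$, we have $A\ge A_0$ and

$$
\partial_XF\le-d_n/2,\quad \tfrac12\le a\le2\qquad\text{if }|z-1|\le2\omega\text{ and }\Big|\frac w{d_nr}-1\Big|\le\omega. \tag{14}
$$

The input (6) has $k\bar\tau|w/r-d_n|\le A+1+o(1)\le2A$. It therefore satisfies (2) and $|w/(d_nr)-1|\le\omega$, and it is well defined and positive. Also $c\Phi\le A\le C\Phi$, so $\nu\le C\theta^{1/3}$.

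Zvonkin's theorem, applied locally to $\ln x_n$, gives a unique strong solution. Since $0\le w\le\beta$, variation of constants shows that $x_n$ reaches neither zero nor infinity in finite time.

**Step 2: Large errors.** The plant can read a command from before time zero only if $z<(\bar\tau/t)^{1/k}$. For large $t$, the drift of $z$ in that region is at least $g(0)/(2r)$. Hence, after some deterministic time $t_1$, the drift of $z$ points toward $1$ whenever $\rho:=(|z-1|-\omega)_+>0$, with magnitude at least $c\rho$.

For the constant input, the same holds with $\omega=0$. The drift of $(z-1)^2$ is then at most $-2c(z-1)^2+\sigma^2z^2$, so its long-run mean is at most $C\sigma^2$. This is the required bound on $x_n$ when $2\le\Phi<\Phi_0$.

For the input (6), the drift of $\rho^4$ is at most

$$
-4c\rho^4+6\sigma^2z^2\rho^2\le-c\rho^4+O(\sigma^4).
$$

Let $\mathcal K=\{|z-1|\le2\omega\}$. After increasing $t_1$, we obtain

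$$
\mathbb E\big[(1+z^4)\mathbf 1_{\mathcal K^c}\big]=O(\sigma^4),\qquad t\ge t_1. \tag{15}
$$

We also take $t_1$ so large that $Y\ge\bar\tau$ whenever $t\ge t_1$ and $|z-1|\le3\omega$. In that region $f(Y)=f_0(Y/D)$.

**Step 3: A corrected error.** From now on, $p$ and $q$ are the periodic functions of Lemma 1, evaluated at $Y/D$ along trajectories. Let $P(y)=\int_0^yp(s/D)\,\mathrm ds$ and $Z=P(Y)-t$. Since $\langle p\rangle=1$, we have $Z=X+O(\sigma^2)$.

Since $DP''+fP'=1$, the drift of $Z$ on $\mathcal K$ is

$$
a(X)-1+a(X)\big[F(Y,X)-F(Y,0)\big]p .
$$

The function $a$ is decreasing and $a(0)=1$. By (14), on $\mathcal K$,

$$
\mathrm dZ=\big(-\lambda_tZ+O(\sigma^2)\big)\mathrm dt+\sqrt{2Da}\,p\,\mathrm dB,\qquad \frac{d_n}4\,p\le\lambda_t=O(1). \tag{16}
$$

Write $\mathbb M[\psi]=(T-t_1)^{-1}\int_{t_1}^T\mathbb E[\psi_t\mathbf 1_{\mathcal K}]\,\mathrm dt$, where $T-t_1\ge\sigma^{-4}$. Consider $\Psi=Z^jG(Y)$, where $j\in\{0,2,4\}$ and $G$, $G'$, $DG''$ are $O(1)$. Multiply $\Psi$ by a smooth function of $z$ that equals one on $\mathcal K$ and vanishes for $|z-1|\ge3\omega$. The product and its drift are $O(1)$. Itô's formula and (15) give

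$$
\mathbb M[\text{drift of }\Psi]=O(\sigma^4). \tag{17}
$$

Take $\Psi=Z^4$. Since $\min p>0$ and $Z=O(1)$ on $\mathcal K$, we get $\mathbb M[Z^4]\le O(\sigma^2)\mathbb M[Z^2]+O(\sigma^4)$. By the Cauchy–Schwarz inequality,

$$
\mathbb M[Z^4]=O(\sigma^4). \tag{18}
$$

Taking $\Psi=Z^2$ then gives

$$
\frac{d_n}4\,\mathbb M[pZ^2]\le2D\,\mathbb M[p^2]+O(\sigma^3). \tag{19}
$$

**Step 4: Averaging.** For $\chi\in\{p,p^2\}$, let $v$ be the periodic solution of $v'+f_0v=\chi-\langle\chi q\rangle$. Multiplying by $q$ and integrating by parts shows that $\langle v\rangle=0$. Thus $G_\chi(y)=\int_0^yv(s/D)\,\mathrm ds$ is $O(\sigma^2)$, while $G_\chi'$ and $DG_\chi''$ are $O(1)$. On $\mathcal K$, the drift of $G_\chi(Y)$ is $\chi-\langle\chi q\rangle+O(|X|)$.

Apply (17) to $G_{p^2}(Y)$ and use (18). This gives

$$
\mathbb M[p^2]\le\langle p^2q\rangle+O(\sigma).
$$

By (16), the drift of $Z^2G_p(Y)$ on $\mathcal K$ is $Z^2(p-\langle pq\rangle)+O(|Z|^3+\sigma^2|Z|+\sigma^4)$. Hence (17) and (18) give

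$$
\mathbb M[pZ^2]=\langle pq\rangle\,\mathbb M[Z^2]+O(\sigma^3).
$$

Substituting into (19) and using Lemma 1, we obtain, for small $\sigma$,

$$
\mathbb M[Z^2]\le\frac{8D}{d_n}\,\frac{\langle p^2q\rangle}{\langle pq\rangle}+O(\sigma^3)\le CD\nu .
$$

On $\mathcal K$ we have $|z-1|\le C|X|/\bar\tau$. Together with (15), this shows that the long-run mean of $\mathbb E(x_n-r)^2$ is at most $C\sigma^2\theta^{1/3}$.

**Step 5: The other states.** For either input and $i<n$, the error $\tilde x_i=x_i-x_i^*$ satisfies

$$
\frac{\mathrm d}{\mathrm dt}\tilde x_i^2\le-d_i\tilde x_i^2+\tilde x_{i+1}^2/d_i .
$$

The long-run mean of $\mathbb E\tilde x_i^2$ is therefore at most $d_i^{-2}$ times that of $\mathbb E\tilde x_{i+1}^2$. Summing over $i$ gives $\overline J\le C\sigma^2\theta^{1/3}$. ∎
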